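# Approximation guarantees for Riemannian preconditioned coordinate descent from a random start

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riemannian preconditioned coordinate descent (RPCD) computes a Tucker approximation from random orthonormal factors, but its convergence theory says nothing about the error it reaches. We prove that for every tensor of order $d$, one sweep gives, with probability $0.9$, at most $C^d r^{3/2}$ times the best error at the same multi-linear rank. Here $r$ is the largest target rank and $C$ is an absolute constant. The bound needs no oversampling and does not depend on the dimensions or the singular values. If the subproblems are solved exactly, as in higher-order orthogonal iteration (HOOI), the factor is $C^d r$, and this power of $r$ is optimal for any number of sweeps. Neither method dominates the other. The first sweep of RPCD can lose a factor $r^{5/4}$, yet there are tensors on which RPCD finds the optimum while HOOI stays a factor of order $r$ away from it.

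## 1. Introduction

Low multi-linear rank approximation is a standard way to compress multi-way data. Given $\mathcal X\in\mathbb R^{n_1\times\cdots\times n_d}$ and target ranks $r_i\le n_i$, one looks for matrices $U_i\in St(n_i,r_i)$, that is, with orthonormal columns, such that

$$\hat{\mathcal X}=\mathcal X\times_1U_1U_1^T\times_2\cdots\times_dU_dU_d^T$$

is close to $\mathcal X$.

Hamed and Hosseini [10] derived RPCD for this problem from a preconditioned metric on the Grassmann manifold. With unit step size, it updates each factor by one step of orthogonal iteration. Its variant RPCD+ takes several such steps, whereas HOOI [6] solves each subproblem exactly. RPCD is stated with a random start, so it never computes a singular value decomposition. The analysis in [10] concerns the norm of the gradient, but the experiments suggest more: on all but one of the datasets, the starting point hardly matters.

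We ask how far the error reached from a random start can be from the best possible error. There are three reasons to expect a poor answer. The starting point captures on average only a fraction $\prod_i r_i/n_i$ of the energy of $\mathcal X$. Each random factor has exactly as many columns as the rank, so it shrinks some direction of the signal by a further factor of about $r$, and multiplying these losses gives $r^{d-1}$. Finally, every update depends on the random factors that the later updates use again.

We show that the dimensions play no role and that the losses in the rank do not multiply. With $r=\max_i r_i$, our contributions are the following.

- For every tensor, one sweep is within a factor $C^dr^{3/2}$ of optimal for RPCD and RPCD+, and within $C^dr$ for HOOI. Against the best approximation of half the rank, the factor is $C^d$ (Theorem 4.3).
- If the signal-to-noise ratio exceeds a threshold of the same order, the iterates converge linearly to the global optimum (Theorem 4.4).
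- On an explicit family of tensors, we determine the threshold when each subproblem receives $q$ steps. It has order $r^{\theta_q}$, where $\theta_q$ increases from $1-1/\sqrt8$ for RPCD to $1$ for HOOI. Hence both bounds for HOOI are sharp in $r$, and more accurate updates can be harmful (Theorem 5.1).
- The first sweep of RPCD can lose a factor $r^{5/4}$ (Theorem 5.2). For all three methods, the first sweep can lose a factor exponential in $d$ (Proposition 5.3).

### 1.1. Related work

The first relevant line of work studies the iterations themselves. Alternating subspace iteration goes back to Kroonenberg and de Leeuw [12], and HOQRI [16] is a closely related method. Convergence to stationary points is studied in [10, 13, 16, 19]. Comparisons with the best approximation usually come from the initialization. The truncated HOSVD [5] and ST-HOSVD [18] are within a factor $\sqrt d$ of optimal, and Fahrbach and Ghadiri [8] showed that this is tight. The perturbation bounds for HOOI of Luo et al. [14] assume a strong signal and an informative starting point.

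The second line uses sketching. Sun et al. [17] obtain dimension-free bounds from oversampled, unstructured Gaussian sketches. The closest results to ours use Kronecker sketches. To compete with rank $k$, the analysis of Minster, Li and Ballard [15] needs of order $k^2$ columns per mode and gives a factor that grows with the dimensions. Haselby et al. [11] obtain a factor $O(\sqrt d)$ with $O(kd^2\log(dn^d))$ columns per mode. For Khatri–Rao sketches, see [2, 3]. These results enlarge the sketch and concern other algorithms. To our knowledge, no dimension-free guarantee at the target rank was known for randomly started RPCD or HOOI.

We borrow the splitting of the error over the modes from [18], and the Gaussian computation in Lemma 4.2 from Halko, Martinsson and Tropp [9]. The principle that a sketch only needs to be isotropic and injective is emphasized by Camaño et al. [3]. The new ingredients are Proposition 4.1, which works without oversampling, and an interpolation argument that handles the reuse of randomness.

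Section 2 collects definitions and Gaussian estimates, and Section 3 specifies the algorithms. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 concludes.

## 2. Preliminaries and background

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\dagger$ for the pseudoinverse. A Gaussian matrix or vector has independent $N(0,1)$ entries.

### 2.1. Definitions

**Definition 2.1 (Mode operators).** A matrix $B_j$ with mode index $j$ acts on tensors by $B_j\mathcal X=\mathcal X\times_jB_j$. Operators in different modes commute. We put $B_{<i}=\prod_{j<i}B_j$ and $B_{>i}=\prod_{j>i}B_j$.

**Definition 2.2 (Best approximation).** For $\mathbf k=(k_1,\dots,k_d)$, let $\varepsilon_{\mathbf k}$ be the distance from $\mathcal X$ to the tensors of multi-linear rank at most $\mathbf k$. It is attained at some

$$\mathcal X^*=T_1\cdots T_d\,\mathcal X,\qquad T_j=V_jV_j^T,\qquad V_j\in St(n_j,k_j).$$

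We fix such a choice and put $\mathcal Z=\mathcal X-\mathcal X^*$.

**Definition 2.3 (Random start).** The initial factors $U_j^0$ are independent and uniform on $St(n_j,r_j)$. We realize $U_j^0$ by orthonormalizing an $n_j\times r_j$ Gaussian matrix $G_j$, and put

$$P_j^0=U_j^0(U_j^0)^T,\qquad S_j=\sqrt{n_j/r_j}\,P_j^0 .$$

By orthogonal invariance, $\mathbb E S_j^2=I$ and $\mathbb E[\,G_jG_j^T/r_j\mid P_j^0\,]=S_j^2$.

For random variables indexed by an integer that tends to infinity, $O_P(1)$ means bounded in probability. We write $a\asymp b$ if both $a/b$ and $b/a$ are $O_P(1)$. Such estimates can be multiplied and divided without any independence assumption.

### 2.2. Gaussian matrices

We use two published results.

**Theorem 2.4.**

(a) ([4]; see [9, Proposition A.3].) If $\Gamma$ is an $m\times r$ Gaussian matrix with $m\le r$, and $l=r-m+1$, then $\Pr\big(\|\Gamma^\dagger\|_2\ge x\,\mathrm e\sqrt r/l\big)\le x^{-l}$ for $x\ge1$.

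(b) (Edelman [7].) If $\Gamma$ is an $m\times m$ Gaussian matrix, then $m\,\lambda_{\min}(\Gamma\Gamma^T)$ converges in distribution to a law with a density on $(0,\infty)$.

The reference states (a) for $m\ge2$. The case $m=1$ follows from the Chernoff bound $\Pr(\chi_r^2\le ur)\le(\mathrm eu)^{r/2}$.

**Lemma 2.5 (Negative moments).** Let $\Gamma$ be a $k\times r$ Gaussian matrix with $k\le r$. Put $H=\Gamma\Gamma^T/r$ and $\kappa=r/(r-k+1)$. Then

$$\mathbb E\operatorname{tr}H^{-1/3}\le18k,\quad \mathbb E\|H^{-1/3}\|\le12k^{2/3},\quad \mathbb E\|H^{-1/3}\|_2\le6\kappa^{2/3},\quad \mathbb E\|\Gamma^\dagger\|^{2/3}\le11\kappa^{1/3}.$$

*Proof.* Let $\mu_1\le\dots\le\mu_k$ be the eigenvalues of $H$, and put $l_a=r-k+a$. By interlacing, $\mu_a$ is at least the smallest eigenvalue of a principal submatrix of order $k-a+1$. Theorem 2.4(a) gives $\Pr(\mu_a^{-1/2}\ge x\,\mathrm er/l_a)\le x^{-l_a}$. Integrating, and using $l_a\ge a$ and $r/l_a\le k/a$, we get

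$$\mathbb E\mu_a^{-p/2}\le3(\mathrm er/l_a)^p\le3(\mathrm ek/a)^p\qquad\text{for }0<p\le2a/3 .$$

Taking $p=2/3$ proves the first and third bounds, because $\sum_{a\le k}a^{-2/3}\le3k^{1/3}$ and $r/l_1=\kappa$.

For the second bound, use $\|H^{-1/3}\|\le\mu_1^{-1/3}+(\sum_{a\ge2}\mu_a^{-2/3})^{1/2}$. Taking $p=4/3$ for $a\ge2$, and using $\sum_{a\ge2}a^{-4/3}\le3$, bounds the expectation by $6(\mathrm ek)^{2/3}$.

Finally, $\|\Gamma^\dagger\|^2\le2/(r\mu_1)+\sum_{a\ge3}1/(r\mu_a)$. Taking $p=2$ shows that the last sum has expectation at most $3\mathrm e^2\kappa$. Hence $\mathbb E\|\Gamma^\dagger\|^{2/3}\le3(2\mathrm e^2\kappa)^{1/3}+(3\mathrm e^2\kappa)^{1/3}\le11\kappa^{1/3}$. ∎

**Lemma 2.6 (Square case).** Let $K=(\Gamma\Gamma^T)^{-1}$ for an $m\times m$ Gaussian matrix $\Gamma$. Let $h$ be an independent Gaussian vector, and let $b\sim N(0,K)$ given $(K,h)$. For a fixed integer $q\ge1$, put $x=K^qh/\|K^qh\|$. Then, as $m\to\infty$,

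$$\|K^qh\|\asymp m^q,\qquad \|b\|\asymp|\langle x,b\rangle|\asymp\sqrt m,\qquad K_{11}\asymp1,\qquad \|Ke_1\|\asymp\sqrt m .$$

*Proof.* Theorem 2.4(b) and Lemma 2.5 give $\|K\|_2\asymp\operatorname{tr}K\asymp m$. If $u$ is a top unit eigenvector of $K$ and $p\ge1$, then

$$\|K\|_2^p\langle h,u\rangle^2\le h^TK^ph\le\|K\|_2^{p-1}h^TKh .$$

Since $\mathbb E[h^TKh\mid K]=\operatorname{tr}K$, we obtain $h^TK^ph\asymp m^p$. Given $(K,h)$, the normal variable $\langle x,b\rangle$ has variance $x^TKx\asymp m$, and $\|b\|^2$ has mean $\operatorname{tr}K$. For the last two claims, orthogonal invariance allows us to replace $e_1$ by $h/\|h\|$. ∎

## 3. Problem statement

A *sweep* visits the modes $i=1,\dots,d$ in order. In mode $i$ it forms the mode-$i$ unfolding $Y$ of $\mathcal X\times_{j\ne i}U_j^T$, using the current factors. It then changes $U_i$ by one of three rules.

- **RPCD:** $U_i\leftarrow qr(YY^TU_i)$. This is the update of [10] with the unit step size used there.
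- **RPCD+:** the same update is applied one or more times, with any stopping rule.
- **HOOI:** $U_i$ is replaced by $r_i$ dominant left singular vectors of $Y$.

Here $qr(B)$ is any element of $St(n_i,r_i)$ whose range contains that of $B$. In particular, we do not assume that the preconditioner $U_i^TYY^TU_i$ is invertible. Ties may be broken in any measurable way.

We write $P_i=U_iU_i^T$. The approximation after $t$ sweeps from a random start is $\hat{\mathcal X}_t$, and its error is $E_t=\|\mathcal X-\hat{\mathcal X}_t\|$. Our aim is to compare $E_t$ with $\varepsilon_{\mathbf k}$ for $1\le k_i\le r_i$, and above all for $\mathbf k=\mathbf r=(r_1,\dots,r_d)$.

**Lemma 3.1 (One update).** Let $P^+$ be the projector onto the range of $qr(YY^TU)$. For every matrix $B$ of the same size as $U$,

$$\|(I-P^+)Y\|\le\|Y-BU^TY\| .$$

Moreover, no update of any of the three methods increases the error.

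*Proof.* Let $Q$ be the projector onto the range of $Y^TU$. Then $(I-P^+)YQ=0$ and $U^TY(I-Q)=0$, so

$$(I-P^+)Y=(I-P^+)(Y-BU^TY)(I-Q).$$

This proves the inequality. The squared error equals $\|\mathcal X\|^2-\|Y\|^2+\|(I-P_i)Y\|^2$. HOOI minimizes the last term, and the choice $B=U$ shows that an RPCD update does not increase it. ∎

## 4. Convergence analysis

Fix $\mathbf k$ with $1\le k_j\le r_j$, and put

$$\kappa_j=\frac{r_j}{r_j-k_j+1},\qquad A_j=V_j^TS_j^2V_j .$$

The matrix $A_j$ is almost surely positive definite. We identify $\mathbb R^{k_j}$ with the range of $V_j$, so that $A_j$ acts on any tensor whose mode-$j$ fibers lie in this range.

The first result says that the small eigenvalues of different $A_j$ cannot combine on a fixed subspace of low dimension.

**Proposition 4.1 (Kronecker sketch without oversampling).** Let $L$ be a fixed subspace of $\mathbb R^N\otimes\mathbb R^{k_{i+1}}\otimes\cdots\otimes\mathbb R^{k_d}$ of dimension at most $k$, and put

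$$\lambda(L)=\max_{z\in L,\ \|z\|\le1}\big\langle z,A_{>i}^{-1/3}z\big\rangle .$$

Then $\mathbb E\lambda(L)\le35^{d-i}\min\{k,\prod_{j>i}\kappa_j\}^{2/3}$.

*Proof.* Put $H_j=V_j^TG_jG_j^TV_j/r_j$ and $B_j=H_j^{-1/3}$. We have $A_j=\mathbb E[H_j\mid P_j^0]$, so operator convexity of $x^{-1/3}$ gives $A_j^{-1/3}\preceq\mathbb E[B_j\mid P_j^0]$. Kronecker products of positive semidefinite matrices preserve this order, the modes are independent, and the largest eigenvalue is convex. It therefore suffices to prove the bound with $B_j$ in place of $A_j^{-1/3}$.

The bound in terms of $\prod_j\kappa_j$ now follows from $\lambda(L)\le\prod_{j>i}\|B_j\|_2$ and Lemma 2.5.

For the bound in terms of $k$, condition on the eigenvalues of all $B_j$, and denote this conditional expectation by $\mathbb E'$. Write $B_j=\alpha_jI+B_j^\circ$ with $\alpha_j=\operatorname{tr}B_j/k_j$. For $k_j\ge2$, the traceless symmetric matrices form an irreducible representation of $O(k_j)$ of dimension at least $k_j^2/2$. The law of $B_j^\circ$ is invariant, so its second-moment operator is a scalar on this space. Hence

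$$\mathbb E'\big[\operatorname{vec}B_j^\circ\,(\operatorname{vec}B_j^\circ)^T\big]\preceq\omega_j^2I,\qquad\omega_j=\sqrt2\,\|B_j\|/k_j. \tag{4.1}$$

This also holds for $k_j=1$, where $B_j^\circ=0$.

Let $(z_a)$ be an orthonormal basis of $L$. For $J\subset\{i+1,\dots,d\}$, put $B_J^\circ=\bigotimes_{j\in J}B_j^\circ$ and $k_J=\prod_{j\in J}k_j$. Reshape $z_a$ into a matrix $Z_a$ whose $k_J$ rows are indexed by the modes in $J$. The compression of $B_J^\circ\otimes I$ to $L$ is the matrix $M_J$ with entries $\langle B_J^\circ,Z_aZ_b^T\rangle$. Taking the tensor product of the inequalities (4.1), we get

$$\mathbb E'\|M_J\|^2\le\Big(\prod_{j\in J}\omega_j^2\Big)\sum_{a,b}\|Z_aZ_b^T\|^2=\Big(\prod_{j\in J}\omega_j^2\Big)\|R\|^2,\qquad R=\sum_aZ_a^TZ_a .$$

We have $\operatorname{tr}R\le k$. For a unit vector $y$, Bessel's inequality gives

$$y^TRy=\sum_{l=1}^{k_J}\sum_a\langle z_a,e_l\otimes y\rangle^2\le k_J .$$

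Thus $\|R\|^2\le k\min\{k,k_J\}\le k^{4/3}k_J^{2/3}$. Expanding $\bigotimes_jB_j$ over $J$ now gives

$$\mathbb E'\lambda(L)\le\sum_J\Big(\prod_{j>i,\ j\notin J}\alpha_j\Big)\mathbb E'\|M_J\|\le k^{2/3}\prod_{j>i}\big(\alpha_j+\omega_jk_j^{1/3}\big).$$

The factors are independent. By Lemma 2.5, each has expectation at most $18+12\sqrt2<35$. ∎

In the next two statements, $P_1,\dots,P_d$ are the projectors after the first sweep. The part of the signal lost in mode $i$, and its size as seen by the algorithm, are

$$\mathcal D_i=(I-P_i)P_{<i}\mathcal X^*,\qquad\beta_i=\|S_{>i}\mathcal D_i\| .$$

**Lemma 4.2 (Sketched loss).** For HOOI, $\mathbb E\beta_i^{2/3}\le2\varepsilon_{\mathbf k}^{2/3}$. For RPCD and RPCD+, $\mathbb E\beta_i^{2/3}\le13\kappa_i^{1/3}\varepsilon_{\mathbf k}^{2/3}$.

*Proof.* Put $\Pi_i=T_i$ for HOOI, and $\Pi_i=V_i(G_i^TV_i)^\dagger G_i^T$ otherwise. In both cases $\Pi_iV_i=V_i$ almost surely, so $(I-\Pi_i)\mathcal X^*=0$.

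In mode $i$ of the first sweep, we have $\|(I-P_i)Y\|\le\|(I-\Pi_i)Y\|$. For HOOI this is the Eckart–Young theorem. For the other methods it is Lemma 3.1, because $\Pi_i$ has the form $B(U_i^0)^T$.

Up to a positive scalar, $YY^T$ is the mode-$i$ Gram matrix of $P_{<i}S_{>i}\mathcal X$. Therefore

$$\|(I-P_i)P_{<i}S_{>i}\mathcal X\|\le\|(I-\Pi_i)P_{<i}S_{>i}\mathcal X\|\le\|(I-\Pi_i)S_{>i}\mathcal Z\| .$$

Since $\mathcal X^*=\mathcal X-\mathcal Z$, it follows that

$$\beta_i\le\|(I-\Pi_i)S_{>i}\mathcal Z\|+\|S_{>i}\mathcal Z\| .$$

We have $\mathbb E\|S_{>i}\mathcal Z\|^2=\varepsilon_{\mathbf k}^2$, and Jensen's inequality settles the case of HOOI.

In the other case,

$$I-\Pi_i=(I-T_i)-V_i(G_i^TV_i)^\dagger G_i^T(I-T_i).$$

The two terms have orthogonal ranges, and $G_i^TV_i$, $G_i^T(I-T_i)$ and $S_{>i}$ are independent. Hence

$$\mathbb E\big[\|(I-\Pi_i)S_{>i}\mathcal Z\|^2\,\big|\,G_i^TV_i\big]\le\big(1+\|(G_i^TV_i)^\dagger\|^2\big)\varepsilon_{\mathbf k}^2 .$$

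Jensen's inequality and Lemma 2.5 give $\mathbb E\beta_i^{2/3}\le(2+11\kappa_i^{1/3})\varepsilon_{\mathbf k}^{2/3}$. ∎

It remains to pass from $\|S_{>i}\mathcal D_i\|$ to $\|\mathcal D_i\|$. A singular value bound on a fixed subspace does not apply directly, because $P_{<i}$ depends on $S_{>i}$. The quadratic form in Proposition 4.1 avoids this difficulty, since it can only increase when $P_{<i}$ is removed.

**Theorem 4.3 (One-sweep guarantee).** Let $\mathcal X$ be any tensor. Put $m_i=\min\{k_i,\prod_{j>i}\kappa_j\}$ and

$$M=\max_i m_i\quad\text{for HOOI},\qquad M=\max_i m_i\sqrt{\kappa_i}\quad\text{for RPCD and RPCD+}.$$

Then $\mathbb E\,E_1^{1/3}\le6^d(M\varepsilon_{\mathbf k})^{1/3}$. Consequently, with probability at least $1-\delta$,

$$E_t\le216^d\,\delta^{-3}M\,\varepsilon_{\mathbf k}\qquad\text{for all }t\ge1. \tag{4.2}$$

For $\mathbf k=\mathbf r$, we have $M\le r$ for HOOI and $M\le r^{3/2}$ for RPCD and RPCD+. If $r_i\ge2k_i$ for all $i$, then $M\le2^d$.

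*Proof.* Put $\Delta=\|(I-P_1\cdots P_d)\mathcal X^*\|$. The tensors $\mathcal D_i$ are mutually orthogonal and their sum telescopes. Thus $\Delta^2=\sum_i\|\mathcal D_i\|^2$. Also, $\|(I-P_i)\mathcal X^*\|\le\Delta$ for every $i$.

Let $L_i$ be the row space of the unfolding $X^*_{(i)}$, and put $\lambda_i=\lambda(L_i)$. The space $L_i$ is deterministic and has dimension at most $k_i$. It contains every row of $(I-P_i)X^*_{(i)}$. Since $P_{<i}$ commutes with $A_{>i}$,

$$\big\langle\mathcal D_i,A_{>i}^{-1/3}\mathcal D_i\big\rangle=\big\|P_{<i}A_{>i}^{-1/6}(I-P_i)\mathcal X^*\big\|^2\le\big\|A_{>i}^{-1/6}(I-P_i)\mathcal X^*\big\|^2\le\lambda_i\Delta^2 .$$

On the other hand, $\langle\mathcal D_i,A_{>i}\mathcal D_i\rangle=\beta_i^2$. Hölder's inequality in an eigenbasis of $A_{>i}$ gives

$$\|\mathcal D_i\|^2\le\big\langle\mathcal D_i,A_{>i}\mathcal D_i\big\rangle^{1/4}\big\langle\mathcal D_i,A_{>i}^{-1/3}\mathcal D_i\big\rangle^{3/4}\le\beta_i^{1/2}\lambda_i^{3/4}\Delta^{3/2}.$$

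Summing over $i$ yields $\Delta^{1/2}\le\sum_i\beta_i^{1/2}\lambda_i^{3/4}$. Raising this to the power $2/3$, we obtain

$$\Delta^{1/3}\le\sum_i\beta_i^{1/3}\lambda_i^{1/2}.$$

By the Cauchy–Schwarz inequality, Proposition 4.1 and Lemma 4.2,

$$\mathbb E\Delta^{1/3}\le\sum_i\big(\mathbb E\beta_i^{2/3}\cdot\mathbb E\lambda_i\big)^{1/2}\le\sqrt{13}\,(M\varepsilon_{\mathbf k})^{1/3}\sum_i6^{d-i}\le\tfrac34\,6^d(M\varepsilon_{\mathbf k})^{1/3}.$$

Since $E_1\le\Delta+\varepsilon_{\mathbf k}$ and $M\ge1$, the moment bound follows. Markov's inequality and Lemma 3.1 give (4.2). The last two claims follow from $\kappa_i=r_i$ and $\kappa_i\le2$, respectively. ∎

Combining this theorem with a local contraction argument of the usual kind gives convergence to the global optimum. Take $\mathbf k=\mathbf r$, and let $\sigma$ be the smallest of the singular values $\sigma_{r_i}(X^*_{(i)})$ over the modes with $r_i<n_i$.

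**Theorem 4.4 (Convergence to the best approximation).** Suppose that $\sigma>0$ and $\sigma\ge4\sqrt d\,216^d\delta^{-3}M\varepsilon_{\mathbf r}$. Then, with probability at least $1-\delta$,

$$\|\hat{\mathcal X}_t-\mathcal X^*\|\le3^{1-t}\sigma\qquad\text{for all }t\ge1 .$$

*Proof.* We work on the event (4.2), where $\varepsilon_{\mathbf r}\le E_1\le\sigma/(4\sqrt d)$. Modes with $r_i=n_i$ have $P_i=T_i=I$ and can be ignored. At any moment after the first sweep, put

$$P=\prod_jP_j,\quad\hat{\mathcal X}=P\mathcal X,\quad\eta=\|\hat{\mathcal X}-\mathcal X^*\|,\quad a_j=\|(I-P_j)\mathcal X^*\|,\quad a=\max_ja_j .$$

By Lemma 3.1, both $\eta$ and $a$ are at most $E_1+\varepsilon_{\mathbf r}\le\sigma/(2\sqrt d)$.

Let $T=\prod_jT_j$. We have $I-T\preceq\sum_j(I-T_j)$. Since $P_j$ and $T_j$ have equal rank, $\|P_j(I-T_j)\|_2=\|(I-P_j)T_j\|_2\le a_j/\sigma$. Using $\mathcal Z=(I-T)\mathcal Z$, we get

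$$\eta^2=\|(I-P)\mathcal X^*\|^2+\|P\mathcal Z\|^2\le(1+\varepsilon_{\mathbf r}^2/\sigma^2)\,d\,a^2,\qquad\text{so}\qquad\eta\le1.1\sqrt d\,a. \tag{4.3}$$

Consider an RPCD update in mode $i$. Let $Q$ and $Q^*$ be the projectors onto the row spaces of $\hat X_{(i)}$ and $X^*_{(i)}$. Both have rank $r_i$ because $\eta<\sigma$, and

$$s:=\|Q-Q^*\|_2=\|Q^*(I-Q)\|_2\le\eta/\sigma\le1/2 .$$

Since $X_{(i)}\hat X_{(i)}^T=YY^TP_i$, the new projector satisfies $(I-P_i^+)X_{(i)}Q=0$. Optimality of $\mathcal X^*$ among the tensors $\mathcal X^*\times_iB$ gives $Z_{(i)}Q^*=0$. Therefore

$$\sqrt{1-s^2}\;a_i^+\le\|(I-P_i^+)X^*_{(i)}Q\|=\|(I-P_i^+)Z_{(i)}(Q-Q^*)\|\le\varepsilon_{\mathbf r}s .$$

Together with (4.3), this gives $a_i^+\le1.2\,\varepsilon_{\mathbf r}\eta/\sigma\le a/3$.

An HOOI update satisfies $(I-P_i^+)YY^TP_i^+=0$, so the same computation applies with $\hat{\mathcal X}$ taken after the update. It gives $a_i^+\le\max\{a_i^+,a\}/3$, and again $a_i^+\le a/3$.

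Thus every sweep divides $a$ by at least $3$, and (4.3) finishes the proof. ∎

## 5. Worst-case examples

The first two constructions rest on the following observations.

*Normal vectors.* Suppose that the mode-$i$ fibers of $\mathcal X$ lie in the span $F$ of the first $r_i+1$ coordinate vectors. Let $w_i$ span the line in $F$ that is orthogonal to the range of $U_i$. If $N=YY^T$ is positive definite on $F$, an RPCD update produces the hyperplane of $F$ with normal $N^{-1}w_i$.

At the start, $w_i\propto(\Gamma^{-T}g,-1)$, where $\Gamma$ consists of the first $r_i$ rows of $G_i$ and $g^T$ is the next row. This line is uniformly distributed, so it can also be represented by a Gaussian vector.

*Large modes.* If $n_i=n\to\infty$ with $r_i$ fixed, then $G_i^TG_i/n\to I$ almost surely. Hence every fixed leading block of $nP_i^0$ converges to the same block of $G_iG_i^T$. We compute the first updates in this limit. They are almost surely continuous there, so the probability estimates below carry over, with an arbitrarily small loss, to all sufficiently large $n$.

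### 5.1. Thresholds and the number of inner steps

For $\sigma\ge1$ and target rank $(r,r,2)$, consider

$$\mathcal X=\sigma\sum_{a=1}^re_a\otimes e_a\otimes e_1+e_{r+1}\otimes e_{r+1}\otimes e_2\in\mathbb R^{(r+1)\times n\times2}. \tag{5.1}$$

The Eckart–Young theorem in mode 1 shows that $\varepsilon_{\mathbf r}=1$, attained by dropping the last term. The parameter $\sigma$ agrees with that of Theorem 4.4. Examples of higher order are obtained by appending modes of size one.

Suppose that each subproblem receives exactly $q$ updates. Thus $q=1$ is RPCD, and we let $q=\infty$ stand for HOOI. Put

$$\phi=q+\sqrt{q^2+1},\qquad\theta_q=\frac{\phi^2-1/2}{\phi^2+\phi},\qquad\theta_\infty=1 .$$

The exponents increase with $q$, starting from $\theta_1=1-1/\sqrt8\approx0.646$ and $\theta_2\approx0.786$.

**Theorem 5.1 (Sharp threshold).** For each $q\in\{1,2,\dots,\infty\}$ and $\delta>0$ there is a constant $C$ with the following property. For $r\ge C$, $\sigma\ge1$ and all sufficiently large $n$, with probability at least $1-\delta$:

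1. if $\sigma\le r^{\theta_q}/C$, then $E_t\ge\sigma\varepsilon_{\mathbf r}$ for every $t$;
2. if $\sigma\ge Cr^{\theta_q}$, then $E_t\to\varepsilon_{\mathbf r}$.

*Proof.* We always have $P_3=I$. Take $\Gamma$ and $g$ from $G_2$, and put $K=(\Gamma\Gamma^T)^{-1}$. In the first subproblem,

$$N\propto\sigma^2\Gamma\Gamma^T\oplus\|g\|^2 .$$

For $j=1,2$, write the unit normal as $w_j=(c_jx_j,s_j)$ with $\|x_j\|=1$ and $c_j\ge0$. Let $j'$ be the other index in $\{1,2\}$. In every later subproblem for mode $j$,

$$N=\sigma^2\big(I-c_{j'}^2x_{j'}x_{j'}^T\big)\oplus c_{j'}^2. \tag{5.2}$$

First consider HOOI. It compares $\sigma^2\lambda_{\min}(\Gamma\Gamma^T)\asymp\sigma^2/r$ with $\|g\|^2\asymp r$. If the former is smaller, then $w_1=(x_1,0)$. By (5.2), $w_2=w_1$ from then on, and the error is $\sigma$. If the former is larger, then $w_1=w_2=e_{r+1}$ from the first sweep on, and the error is $1$.

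Now let $q$ be finite. As in the analysis of the tensor power method [1], we follow ratios of coordinates. Put

$$\tau_j=\sigma|s_j|/c_j,\qquad\gamma=|\langle x_1,x_2\rangle| .$$

After the first subproblem, $w_1\propto(\sigma^{-2q}K^qh,\ \|g\|^{-2q}h_0)$ for an independent Gaussian vector $(h,h_0)$, while $w_2\propto(\Gamma^{-T}g,-1)$. At this moment, Lemma 2.6 gives, uniformly in $\sigma$,

$$\tau_1\asymp\sigma^{2q+1}r^{-2q},\qquad\tau_2\asymp\sigma r^{-1/2},\qquad\gamma_0:=\gamma\asymp1. \tag{5.3}$$

The matrix (5.2) has eigenvalue $\sigma^2s_{j'}^2$ along $(x_{j'},0)$, eigenvalue $c_{j'}^2$ along $e_{r+1}$, and eigenvalue $\sigma^2$ on the rest of $F$. Applying $N^{-q}$ to $w_j$ therefore gives

$$\frac{\tau_j^+}{\gamma^+}=\tau_{j'}^{2q}\,\frac{\tau_j}{\gamma},\qquad\gamma\le\gamma^+\le1 .$$

Let $\ell_0=\log\tau_2$ and $\ell_1=\log\tau_1$ be as in (5.3), and let $\ell_2,\ell_3,\dots$ be the logarithms of the successively updated values. Then

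$$\ell_{p+1}=2q\ell_p+\ell_{p-1}+\xi_p,\qquad\xi_p\ge0,\qquad\sum_p\xi_p\le\log(1/\gamma_0).$$

Since $\phi^2=2q\phi+1$, the numbers $u_p=\phi\ell_p+\ell_{p-1}$ satisfy $u_{p+1}=\phi(u_p+\xi_p)$. Hence $\phi^{1-p}u_p$ converges to some $u\in[u_1,\ u_1+\log(1/\gamma_0)]$. By (5.3), both ends of this interval equal

$$(\phi^2+\phi)\log\big(\sigma/r^{\theta_q}\big)+O_P(1).$$

The numbers $y_p=\phi^{-p}\ell_p$ satisfy $\phi^2y_p+y_{p-1}=\phi^{1-p}u_p$. As $\phi>1$, they converge to $u/(\phi^2+1)$.

For large $C$, with probability at least $1-\delta$, we have $u<0$ in case 1 and $u>0$ in case 2. If $u<0$, then $c_1\to1$. The error is nonincreasing and is at least $\|(I-P_1)\mathcal X\|\ge\sigma c_1$, so it never falls below $\sigma$. If $u>0$, both normals tend to $\pm e_{r+1}$, and $E_t\to1$. ∎

For HOOI, the choice $\sigma=r/C$ shows that the power of $r$ in Theorems 4.3 and 4.4 cannot be lowered. For large $r$, RPCD converges to the optimum on the same tensor and from the same start.

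### 5.2. The first sweep of RPCD

RPCD uses $U_2^0$ twice: as a sketch in mode 1, and as the initial guess in mode 2. The next example exploits this. It shows that the bound for HOOI does not hold for RPCD.

**Theorem 5.2 (Cost of one inexact sweep).** For each $\delta>0$ there is $c_\delta>0$ with the following property. For every sufficiently large $m$, there is a tensor of order four on which RPCD with target rank $(2m,2m-1,m,3)$ satisfies $E_1\ge c_\delta\,m^{5/4}\varepsilon_{\mathbf r}>0$ with probability at least $1-\delta$.

*Proof.* Put $\alpha=m^{3/4}$, and let $\Lambda$ be large. Let $\alpha_a=\alpha$ for $a\le m$ and $\alpha_a=\Lambda$ for $a>m$. Let $\rho_m=\alpha\sqrt m$ and $\rho_a=\Lambda^2$ for $a>m$. Define $\mathcal X\in\mathbb R^{(2m+1)\times n\times n\times3}$ by

$$\mathcal X=\sum_{a=1}^{2m-1}\alpha_a\,e_a\otimes e_a\otimes e_1\otimes e_1+\sum_{a=m}^{2m-1}\rho_a\,e_{2m+1}\otimes e_a\otimes e_{a-m+1}\otimes e_2+e_{2m}\otimes e_{2m}\otimes e_1\otimes e_3 .$$

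As for (5.1), $\varepsilon_{\mathbf r}=1$. For fixed $m$, we let $n\to\infty$ and then $\Lambda\to\infty$. Take $\Gamma$ and $g$ from $G_2$. Let $\Theta$ consist of the first $m$ rows of $G_3$, and let $\zeta$ be its first row.

*Mode 1.* We have $N\propto D\Gamma\Gamma^TD\oplus\|g\|^2\oplus\nu$, where $D=\operatorname{diag}(\alpha_a)$ and $\nu\to\infty$ with $\Lambda$. Let $K$ be the leading $m\times m$ block of $(\Gamma\Gamma^T)^{-1}$. Its inverse is the Gram matrix of the first $m$ rows of $\Gamma$, projected off the other $m-1$ rows. Thus $K$ has the law in Lemma 2.6.

In the limit, the new normal is proportional to $(\alpha^{-2}Kh,\ 0,\ h_0/\|g\|^2,\ 0)$ for an independent Gaussian vector $(h,h_0)$. Write its normalization as $(cx,0,s,0)$ with $x=Kh/\|Kh\|$. The vector $x$ is uniform on the sphere, so

$$|x_m|\asymp m^{-1/2},\qquad|s|/c\asymp\alpha^2/m^2=m^{-1/2}. \tag{5.4}$$

*Mode 2.* Let $w=(\Gamma^{-T}g,-1)$, and let $b$ consist of its first $m$ entries. Given $(K,h)$, we have $b\sim N(0,K)$. The new normal $N^{-1}w$ minimizes $\frac12\xi^TN\xi-\langle w,\xi\rangle$.

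Write $\xi=(z,\Lambda^{-2}y,z_0)$ with $z\in\mathbb R^m$ and $y\in\mathbb R^{m-1}$, and put $v=(\rho_mz_m,y)$. Divide $N$ by $\|\zeta\|^2$. As $\Lambda\to\infty$, the linear term tends to $\langle b,z\rangle-z_0$. The three slices of $\mathcal X$ in mode 4 contribute the three terms of the limit

$$\xi^TN\xi\ \longrightarrow\ \alpha^2\big(\|z\|^2-c^2\langle x,z\rangle^2\big)+\frac{\|\Theta^Tv\|^2}{\|\zeta\|^2}+c^2z_0^2 .$$

This form is positive definite in $(z,y,z_0)$, so the minimizers converge to the minimizer of the limit.

Put $K'=(\Theta\Theta^T)^{-1}$. Minimizing over $z_0$ and $y$ gives $z_0=-c^{-2}$ and $v=\rho_mz_mK'e_1/K'_{11}$. The remaining equation is

$$\alpha^2\big(I-c^2xx^T+\chi e_me_m^T\big)z=b,\qquad\chi=\frac{m}{K'_{11}\|\zeta\|^2}\asymp1 .$$

With $\chi'=\chi/(1+\chi)$, its solution is

$$\alpha^2z=(I-\chi'e_me_m^T)(b+px),\qquad p=\frac{\langle x,b\rangle-\chi'x_mb_m}{s^2/c^2+\chi'x_m^2}.$$

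Lemma 2.6 gives $\|b\|\asymp|\langle x,b\rangle|\asymp\sqrt m$ and $b_m=O_P(1)$. By (5.4), $|p|\asymp m^{3/2}=\alpha^2$. It follows that $\|z\|^2+z_0^2\asymp1$ and $|z_m|\asymp m^{-1/2}$. Lemma 2.6 applied to $K'$ then gives $\|v\|\asymp\rho_m=m^{5/4}$.

Finally, $E_1\ge\|(I-P_2)\mathcal X\|$. The norm of the second slice of $(I-P_2)\mathcal X$ tends to $\|v\|/(\|z\|^2+z_0^2)^{1/2}\asymp m^{5/4}$. Choosing first $\Lambda$ and then $n$ sufficiently large proves the theorem. ∎

### 5.3. Dependence on the order

**Proposition 5.3 (Exponential loss).** For target rank $(1,\dots,1)$, there are tensors in $(\mathbb R^2)^{\otimes d}$ with $\varepsilon_{\mathbf r}\le(3/4)^d$ on which all three methods satisfy $\Pr(E_1\ge1/2)\to1$ as $d\to\infty$.

*Proof.* Take $\mathcal X=e_1^{\otimes d}+1.9^{-d}\,e_2\otimes\operatorname{Re}(e_1+\mathrm ie_2)^{\otimes(d-1)}$. The second term has norm at most $(\sqrt2/1.9)^d\le(3/4)^d$. Write $U_j^0=(\cos\vartheta_j,\sin\vartheta_j)^T$ with independent uniform angles. Each method makes $U_1$ parallel to

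$$Y=\Big(\prod_{j\ge2}\cos\vartheta_j,\ \ 1.9^{-d}\cos\sum_{j\ge2}\vartheta_j\Big)^T .$$

Since $\mathbb E\log|\cos\vartheta_j|=-\log2$, the first entry has modulus $2^{-d+o(d)}$ in probability. The sum of the angles is uniform modulo $2\pi$, so the second entry dominates. Hence $U_1\to\pm e_2$ and $\|(I-P_1)\mathcal X\|\to1$ in probability. ∎

## 6. Conclusion

We proved that one sweep of RPCD, RPCD+ or HOOI from a random start is quasi-optimal on every tensor. The factor is independent of the dimensions, and it is polynomial in the rank with an exponent independent of the order. For HOOI, the worst-case exponent is exactly $1$, both after one sweep and in the limit. Inexact updates can make the first sweep worse, but they can also escape traps that hold HOOI forever.

Two questions about RPCD remain open. We have only located its worst-case exponent in $[5/4,\,3/2]$ after one sweep, and in $[1-1/\sqrt8,\,3/2]$ in the limit. In addition, the constant $216$ was not optimized, so (4.2) describes how the error scales and is not a practical error estimate.
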